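# Competitive Linear Estimation With an Uncertain Model Matrix and Noncommuting Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**—The linear estimator that minimizes the worst case difference regret in the model $y=Hx+w$ was derived by Eldar under two assumptions: $H$ is known, and its singular vectors diagonalize the uncertain signal and noise covariances. For positive definite noise covariances, we remove each assumption in turn, and then both. First, we keep the common singular vectors and find the exact minimax estimator when the singular values of $H$ also lie in intervals. Second, we let $H$ be known but arbitrary, and let the covariances range over any compact, centrally symmetric set. The Wiener estimator matched to the center then has worst case regret at most $(3+2\sqrt2)/4\approx1.457$ times the minimax value. This constant is attained, and unless NP = RP, no polynomial-time design achieves a smaller one on all symmetric polytopes. Third, we let $H$ range over a spectral-norm ball and the covariances over any compact set with a largest element. A semidefinite program then yields an estimator within a factor 35 of the minimax regret, for all dimensions and uncertainty levels.

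**Index Terms**—Approximation guarantees, covariance uncertainty, linear estimation, minimax regret, model uncertainty.

## I. INTRODUCTION

A Wiener estimator requires the model matrix and the second-order statistics of the signal and the noise. When these are only partly known, one can ask for a linear estimator whose mean-squared error (MSE) stays as close as possible to the linear minimum MSE (MMSE) throughout the region of uncertainty. The excess MSE is called the difference regret.

Eldar and Merhav [2] introduced this criterion for an uncertain signal covariance. Eldar [1, Theorem 2] found the minimax regret estimator in closed form when the noise covariance is uncertain as well. That theorem requires $H$ to be known and both covariances to be diagonal in the bases of its singular vectors. An uncertain $H$ and unstructured covariance errors are treated in [1] only under the minimax MSE criterion.

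Later work relaxes these requirements by changing the problem. Mittelman and Miller [3] avoid joint diagonalizability by modifying the regret criterion, with a known noise covariance. The designs for an uncertain $H$ in [4], [5] replace the MMSE by a first-order expansion. Nietert and Kuhn [6] obtain an exact convex reformulation for a Wasserstein ball around the joint law of $(x,y)$, a set that does not retain separate bounds on $H$ and the two covariances. In minimax regret optimization with linear costs, solving for the central scenario is known to lose at most a factor 2 [7], [8]. That argument applies here when $H$ is known, and it is the best earlier general guarantee of which we are aware. We know of no earlier constant-factor guarantee when $H$ ranges over a spectral-norm ball.

We work with the exact regret throughout. After stating the problem in Section II, we extend [1, Theorem 2] in Section III to uncertain singular values of $H$. In Section IV, we take $H$ known but drop all eigenvector assumptions. For symmetric regions we lower the factor 2 to $(3+2\sqrt2)/4$, and we find the sharp factor for each width of the region. In Section V, we treat the fully unstructured model of [1] and obtain the factor 35 by semidefinite programming (SDP).

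Section VI shows that some loss is unavoidable for efficient designs. Recognizing the exact minimax estimator is NP-hard even for a scalar signal with interval noise variances. Moreover, on symmetric polytopes the factors of Section IV cannot be improved in polynomial time unless NP = RP.

## II. PROBLEM FORMULATION AND UNCERTAINTY MODELS

Matrices are complex, although all arguments also hold over the reals. We write $A\ge B$ for the semidefinite order, $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $\|A\|_C^2=\operatorname{Tr}(ACA^*)$ for $C\ge0$. The $k$th largest singular value is $\sigma_k(A)$, taken to be zero when $k$ exceeds the rank.

We observe $y=Hx+w$, where $H$ is $n\times m$, and $x$ and $w$ are zero-mean and uncorrelated, with covariances $C_x\ge0$ and $C_w>0$. A *scenario* is a triple $s=(H,C_x,C_w)$. The estimator $\hat x=Gy$ has

$$\operatorname{MSE}(G,s)=\|I-GH\|_{C_x}^2+\|G\|_{C_w}^2. \tag{1}$$

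This is minimized by $K_s=C_xH^*C_y^{-1}$, where $C_y=HC_xH^*+C_w$. Completing the square gives the regret

$$\mathcal D(G,s)=\operatorname{MSE}(G,s)-\operatorname{MSE}(K_s,s)=\|G-K_s\|_{C_y}^2. \tag{2}$$

For fixed $G$ and $H$, the regret is a maximum of linear functions of $(C_x,C_w)$ and is therefore convex in this pair. Given a nonempty compact set $\mathcal S$ of scenarios, we put

$$\mathcal R(G)=\max_{s\in\mathcal S}\mathcal D(G,s),\qquad \mathcal R_0=\min_G\mathcal R(G).$$

By (2), $\mathcal R$ is strictly convex and coercive, so it has a unique minimizer $G_0$. We consider three kinds of sets $\mathcal S$.

*Structured Uncertainty:* Here $n\ge m$, the unitary matrices $U$ and $V$ are known, and

$$H=U\Sigma V^*,\qquad C_x=V\operatorname{diag}(\delta_i)V^*,\qquad C_w=U\operatorname{diag}(\theta_i)U^*, \tag{3}$$

where $\Sigma$ is $n\times m$ and diagonal with entries $\sigma_i$. The parameters vary independently in

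$$0<\ell_i\le\sigma_i\le\mu_i,\qquad 0\le l_i\le\delta_i\le u_i,\qquad 0<L_i\le\theta_i\le U_i. \tag{4}$$

Theorem 2 of [1] covers the case $\ell_i=\mu_i$.

*Symmetric Uncertainty:* Here $H$ is known and arbitrary. There is a center $(\tilde C_x,\tilde C_w)$ such that $(2\tilde C_x-C_x,\,2\tilde C_w-C_w)$ is allowed whenever $(C_x,C_w)$ is. Examples are eigenvalue intervals in arbitrary fixed bases, norm balls, and elementwise intervals, provided that all members satisfy $C_x\ge0$ and $C_w>0$. Let $\tilde C_y=H\tilde C_xH^*+\tilde C_w$. The region has *width at most* $r$ if all its members satisfy

$$(1-r)\tilde C_y\le C_y\le(1+r)\tilde C_y .$$

By symmetry, this always holds with $r=1$.

*Unstructured Uncertainty:* Here

$$H=\tilde H+\Delta,\qquad \|\Delta\|\le\rho,\qquad (C_x,C_w)\in\mathcal C, \tag{5}$$

where the compact set $\mathcal C$ contains a largest pair $(X,W)$, meaning that $C_x\le X$ and $C_w\le W$ on $\mathcal C$. This includes the model of [1, eq. (7)] with positive definite noise covariances, for which $X=\tilde C_x+\rho_xI$ and $W=\tilde C_w+\rho_wI$.

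## III. MINIMAX REGRET UNDER STRUCTURED UNCERTAINTY

When $\sigma_i$ is uncertain, it is no longer enough to examine the corners of (4). For example, if $\delta=\theta=1$ and $1/2\le\sigma\le2$, then the Wiener gain equals $2/5$ at both endpoints but equals $1/2$ at $\sigma=1$. The next theorem accounts for such interior points.

**Theorem 1:** Consider the model (3), (4), and define

$$a(\sigma,\delta,\theta)=\sqrt{\theta+\delta\sigma^2},\qquad b(\sigma,\delta,\theta)=\frac{\delta\sigma}{\sqrt{\theta+\delta\sigma^2}}.$$

Then $G_0=V[\,\operatorname{diag}(d_1,\dots,d_m)\;\;0\,]U^*$, where

$$d_i=\min_{\substack{\sigma'\in\{\ell_i,\mu_i\}\\ \delta'\in\{l_i,u_i\}}}\ \max_{\ell_i\le\sigma\le\mu_i}\ \frac{b(\sigma',\delta',U_i)+b(\sigma,u_i,L_i)}{a(\sigma',\delta',U_i)+a(\sigma,u_i,L_i)}. \tag{6}$$

*Proof:* We first reduce to scalar problems and then locate their extreme scenarios.

In the bases $V$ and $U$, both $K_s$ and $C_y$ are real and diagonal. By (2), the regret is a positively weighted sum of the squared moduli of the entries of $V^*(G-K_s)U$. Discarding the off-diagonal entries and the imaginary parts of $V^*GU$ therefore increases no regret. The problem then separates into $m$ problems $\min_d\max f^2$, where $f=ad-b$ and the maximum is over one box in (4). We drop the index $i$.

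Let $F_+(d)$ and $F_-(d)$ be the maximum and minimum of $f$ over the box. Both are continuous and increase strictly from $-\infty$ to $\infty$. Hence $\max|f|=\max(F_+,-F_-)$ is minimized at the unique root $d_0$ of $F_++F_-$. Since $F_+(0)\le0$, we have $d_0\ge0$. Since $F_-\le F_+$, we have $F_-(d_0)\le0$.

For $d=d_0$, the function $f$ has three properties.

1. It is nondecreasing in $\theta$.
2. For fixed $\sigma$ and $\theta$, it equals $(d-1/\sigma)a+\theta/(\sigma a)$. This is convex in $a$, and $a$ increases with $\delta$.
3. For fixed $\theta$ and $\delta>0$, the substitution $\tan\omega=\sigma\sqrt{\delta/\theta}$ gives $f=d\sqrt\theta\sec\omega-\sqrt\delta\sin\omega$, which is convex on $0<\omega<\pi/2$. For $\delta=0$, $f$ does not depend on $\sigma$.

Thus $F_+(d_0)$ is attained with $\theta=U$ and with $\sigma$ and $\delta$ at endpoints.

The minimum $F_-(d_0)$ is attained with $\theta=L$. At such a minimizer $f\le0$, so $d_0\le b/a<1/\sigma$. By property 2, $f$ then decreases with $\delta$, and we may take $\delta=u$. It follows that $d_0$ solves

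$$\max_{\sigma',\delta'}\min_\sigma\big\{[a(\sigma',\delta',U)+a(\sigma,u,L)]\,d-b(\sigma',\delta',U)-b(\sigma,u,L)\big\}=0,$$

with the ranges in (6). The left side is continuous and strictly increasing in $d$. It is nonnegative exactly when $d$ is at least the value (6), so that value is its root. ∎

The inner ratio in (6) is a nonnegative concave function of $\omega$ divided by a positive convex one, so it can be maximized by a line search. If $\ell=\mu=\sigma$, then $d_0<1/\sigma$, and property 2 shows that $F_+(d_0)$ is attained at $\delta'=l$. In this case (6) becomes

$$d=\frac{l\sigma/\sqrt{U+l\sigma^2}+u\sigma/\sqrt{L+u\sigma^2}}{\sqrt{U+l\sigma^2}+\sqrt{L+u\sigma^2}},$$

which is the estimator of [1, Theorem 2].

## IV. REGRET UNDER SYMMETRIC UNCERTAINTY

### A. The Centered Estimator

We now take $H$ known and make no assumption about eigenvectors. Define

$$\kappa(r)=\begin{cases}\tfrac12(1+r)\big(1+\sqrt{1-r^2}\big), & 0\le r\le 1/\sqrt2,\\[2pt] \tfrac14(3+2\sqrt2), & 1/\sqrt2\le r\le1.\end{cases}$$

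**Theorem 2:** Let $H$ be known, and let the covariances range over a compact symmetric region of width at most $r\le1$. Then the estimator $\tilde K=\tilde C_xH^*\tilde C_y^{-1}$ satisfies

$$\mathcal R(\tilde K)\le\kappa(r)\,\mathcal R_0\le\tfrac14(3+2\sqrt2)\,\mathcal R_0 .$$

For every $0<r\le1$, the factor $\kappa(r)$ is attained with $m=n=1$.

*Proof:* As in [7], [8], we compare a scenario with its reflection through the center. Unequal weights on scenarios are known to strengthen such lower bounds in particular instances [9]. Here the rational form of the regret allows one choice of weights to serve for every instance.

Fix $s\in\mathcal S$. Let $s(\tau)$ be the affine path of scenarios that passes through the center at $\tau=0$ and through $s$ at $\tau=1$. Then $s(-1)\in\mathcal S$. Diagonalizing $\tilde C_y^{-1/2}C_y\tilde C_y^{-1/2}$, we can write

$$C_y(\tau)=F(I+\tau\Lambda)F^*,$$

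where $F$ is invertible and $\Lambda=\operatorname{diag}(\lambda_j)$ is real. We have $|\lambda_j|\le r$, and $|\lambda_j|<1$ because $C_y(\pm1)>0$.

The matrix $C_x(\tau)H^*-\tilde KC_y(\tau)$ is affine in $\tau$ and vanishes at $0$, so it equals $\tau B$ for some $B$. Let $b_j$ and $v_j$ be the columns of $B(F^*)^{-1}$ and $(G-\tilde K)F$, respectively. Then (2) gives

$$\mathcal D(G,s(\tau))=\sum_j\frac{\|(1+\tau\lambda_j)v_j-\tau b_j\|^2}{1+\tau\lambda_j}. \tag{7}$$

In particular, $\mathcal D(\tilde K,s)=\sum_j\|b_j\|^2/(1+\lambda_j)$.

Let $0\le t<1$, and average (7) over $\tau=\pm1$ with weights $(1\pm t)/2$. This yields

$$\mathcal R(G)\ge\sum_j\Big[(1+t\lambda_j)\|v_j\|^2-2t\operatorname{Re}(b_j^*v_j)+\frac{1-t\lambda_j}{1-\lambda_j^2}\|b_j\|^2\Big].$$

Minimizing over each $v_j$, we obtain

$$\mathcal R_0\ge\sum_j\frac{\|b_j\|^2}{1+\lambda_j}\cdot\frac{1-t^2}{h(\lambda_j)},\qquad h(\lambda)=(1-\lambda)(1+t\lambda). \tag{8}$$

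Now put $\bar r=\min(r,1/\sqrt2)$, $c=\sqrt{1-\bar r^2}$, and $t=\bar r/(1+c)$. The function $h$ is concave, and

$$h'(-\bar r)=\frac{(\bar r-c)+(2\bar r^2-1)}{1+c}\le0,$$

with equality when $\bar r=1/\sqrt2$. Therefore $h(\lambda)\le h(-\bar r)$ for all $|\lambda|\le r$. Since $1-t\bar r=c$ and $1-t^2=2c/(1+c)$,

$$\frac{h(-\bar r)}{1-t^2}=\frac{(1+\bar r)(1+c)}2=\kappa(r).$$

Thus (8) gives $\mathcal D(\tilde K,s)\le\kappa(r)\mathcal R_0$ for every $s$. The second inequality holds because $\kappa$ is nondecreasing.

To prove sharpness, let $0<\lambda\le1/\sqrt2$ and consider the scalar model

$$H=1,\qquad C_w=4,\qquad C_x=12-16\lambda\xi,\qquad |\xi|\le1, \tag{9}$$

which has width $\lambda$. The gain $G=(3-e)/4$ has regret

$$\psi(e,\xi)=\frac{|(1+e)(1-\lambda\xi)-1|^2}{1-\lambda\xi}.$$

The centered estimator corresponds to $e=0$, and its worst case regret is $\psi_1=\lambda^2/(1-\lambda)$. For $e_\lambda=(1-\lambda^2)^{-1/2}-1$, convexity in $\xi$ gives

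$$\psi(e_\lambda,\xi)\le\psi(e_\lambda,\pm1)=\psi_0:=\frac{2-2\sqrt{1-\lambda^2}}{1-\lambda^2}. \tag{10}$$

Finally, $\psi_1/\psi_0=\kappa(\lambda)$, and we take $\lambda=\bar r$. ∎

### B. Comparison With the Eigenvalue Substitution Rule

For use when (3) fails, [1, eq. (71)] suggests a Wiener estimator built from the eigenvalues that would be least favorable under (3). That rule has no constant-factor guarantee. To see this, take

$$H=\frac1{\sqrt2}\begin{bmatrix}\sigma&\sigma\\1&-1\end{bmatrix},\qquad C_w=I,\qquad C_x=\operatorname{diag}(\delta_1,\delta_2),\quad 0\le\delta_i\le u,$$

with $\sigma\ge1$. The least-squares estimator has MSE at most 2. Hence the MMSE and $\mathcal R_0$ are both at most 2.

The rule uses $\hat X=\operatorname{diag}(x_1,x_2)$, where $x_i=u/(1+\sqrt{1+u\sigma_i^2})$ and $(\sigma_1,\sigma_2)=(\sigma,1)$. Its estimate is $\hat X(\hat X+(H^*H)^{-1})^{-1}H^{-1}y$. As $\sigma\to\infty$, we have $x_1\to0$, the matrix $\hat X+(H^*H)^{-1}$ has an invertible limit, and $H^{-1}y$ has bounded covariance. The first component of the estimate thus tends to zero in mean square. At $\delta_1=u$ the regret is at least $u-2-o(1)$, and $u$ is arbitrary.

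## V. REGRET UNDER UNSTRUCTURED UNCERTAINTY

With $H$ uncertain, $C_y$ is quadratic in the perturbation, and centering can fail. If $m=n=1$, $\tilde H=\epsilon$, $C_w=\epsilon^2$, and $C_x=\rho=1$, then the nominal gain is $1/(2\epsilon)$. Its worst case regret diverges as $\epsilon\to0$, although $\mathcal R_0\le\mathcal R(0)\le1$.

This suggests penalizing the gain of $G$ in those directions of $y$ whose nominal variance is small compared with the signal power that $\Delta$ can leak into them.

### A. A Penalized Wiener Estimator

For the model (5), put $C=\tilde HX\tilde H^*+W$ and $K=X\tilde H^*C^{-1}$. Let $\nu_1\ge\dots\ge\nu_m\ge0$ be the eigenvalues of $\rho^2X$. For $t\ge0$, let $k(t)$ be the number of $\nu_k$ that exceed $t$, and let $P(t)$ be the orthogonal projection onto the eigenspaces of $C$ with eigenvalues at most $t/3$. Define

$$p(G)^2=\int_0^\infty\sum_{k\le k(t)}\sigma_k\big(GP(t)\big)^2\,dt. \tag{11}$$

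The square root of the integrand is the maximum of $\|\Pi GP(t)\|_F$ over orthogonal projections $\Pi$ of rank $k(t)$. Hence $p$ is a seminorm.

**Theorem 3:** Consider the model (5), where $\mathcal C$ is compact and has a largest pair $(X,W)$. Let $\hat G$ minimize

$$\Phi(G)=\|G-K\|_C^2+\tfrac13\,p(G)^2 .$$

Then $\mathcal R(\hat G)\le35\,\mathcal R_0$.

*Proof:* The argument has three steps. We show that the penalty controls the effect of $\Delta$, and then that every estimator with small regret has a small penalty. Finally, we compare $\hat G$ with $G_0$.

**Lemma 1:** For every $m\times n$ matrix $A$ and every $\|\Delta\|\le\rho$,

$$\|A\Delta\|_X^2\le p(A)^2+3\|A\|_C^2 .$$

*Proof:* By von Neumann's trace inequality [10] and the bound $\sigma_k(A\Delta)\le\rho\,\sigma_k(A)$,

$$\|A\Delta\|_X^2\le\sum_k\nu_k\sigma_k(A)^2=\int_0^\infty\sum_{k\le k(t)}\sigma_k(A)^2\,dt .$$

For any orthogonal projection $\Pi$, we have $\|\Pi A\|_F^2\le\|\Pi AP(t)\|_F^2+\|A\|^2_{I-P(t)}$. Maximize over $\Pi$ of rank $k(t)$ and integrate. The claim follows because $\int_0^\infty(I-P(t))\,dt=3C$. ∎

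**Lemma 2:** Every $G$ satisfies $\|G-K\|_C^2\le\mathcal R(G)$ and $p(G)^2\le3\mathcal R(G)$.

*Proof:* The first inequality holds because $(\tilde H,X,W)\in\mathcal S$.

For the second, let $\mathcal V_k$ be the range of $P(\nu_k)$, so that $\mathcal V_1\supseteq\dots\supseteq\mathcal V_m$. We choose vectors $q_1,\dots,q_m$ successively. Let $q_k$ be a unit vector that maximizes $\|Gq\|$ in

$$\mathcal U_k=\mathcal V_k\cap\{q_1,\dots,q_{k-1}\}^\perp,$$

and set $q_k=0$ if $\mathcal U_k=\{0\}$.

A nonzero $q_k$ is an eigenvector of the compression of $G^*G$ to $\mathcal U_k$. Every later $q_j$ lies in $\mathcal U_k$ and is orthogonal to $q_k$. Hence the vectors $Gq_k$ are mutually orthogonal.

The codimension of $\mathcal U_k$ in $\mathcal V_k$ is at most $k-1$. The Courant–Fischer theorem [10] therefore gives $\|Gq_k\|\ge\sigma_k(GP(\nu_k))$. Since $P(t)\le P(\nu_k)$ for $t\le\nu_k$,

$$p(G)^2=\sum_k\int_0^{\nu_k}\sigma_k(GP(t))^2\,dt\le\gamma^2,\qquad \gamma^2:=\sum_k\nu_k\|Gq_k\|^2. \tag{12}$$

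Let $v_k$ be orthonormal eigenvectors of $X$, ordered as the $\nu_k$. Put $\Delta=\rho\sum_kq_kv_k^*$. Then $\|\Delta\|\le\rho$, and $Q=\Delta X\Delta^*$ equals $\sum_k\nu_kq_kq_k^*$. By (1), the average MSE of an estimator $F$ over the two scenarios $(\tilde H\pm\Delta,X,W)$ is a constant plus

$$M(F)=\|F-K\|_C^2+\|F\|_Q^2 .$$

Consequently, $\mathcal R(G)\ge M(G)-M(F)$ for every $F$.

We take $F=G-E/2$, where $E=G\sum_kq_kq_k^*$. By the orthogonality shown above, $E^*E=\sum_k\|Gq_k\|^2q_kq_k^*$. Also, $q_k^*Cq_k\le\nu_k/3$. Hence

$$\operatorname{Tr}(GQE^*)=\|E\|_Q^2=\gamma^2,\qquad \|E\|_C^2\le\gamma^2/3 .$$

Expanding $M(G)-M(F)$ and using the first inequality of the lemma, we find

$$\mathcal R(G)\ge\gamma^2-\|G-K\|_C\|E\|_C-\tfrac14\big(\gamma^2+\|E\|_C^2\big)\ge\gamma^2-\tfrac12\Big(\mathcal R(G)+\frac{\gamma^2}3\Big)-\frac{\gamma^2}3 .$$

Thus $\gamma^2\le3\mathcal R(G)$, and (12) completes the proof. ∎

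We return to the theorem. The remaining step compares penalized objectives and then transfers the square root of the regret, as is done for a spectral-norm penalty in [6].

Put $A=\hat G-G_0$, $g=\sqrt{\mathcal R_0}$, $a=\|A\|_C$, and $z=p(\hat G)/\sqrt3$. For $0<\tau<1$, the convexity of $p^2$ gives

$$\Phi(\hat G)\le\Phi\big((1-\tau)\hat G+\tau G_0\big)\le(1-\tau)\Phi(\hat G)+\tau\Phi(G_0)-\tau(1-\tau)a^2 .$$

Subtracting $(1-\tau)\Phi(\hat G)$, dividing by $\tau$, and letting $\tau\to0$, we get $\Phi(\hat G)+a^2\le\Phi(G_0)$. By Lemma 2, $\Phi(G_0)\le2g^2$. Therefore

$$a^2+z^2\le2g^2. \tag{13}$$

Lemma 2 also gives $p(A)\le p(\hat G)+p(G_0)\le\sqrt3(z+g)$. By Lemma 1 and (13), for every $\|\Delta\|\le\rho$,

$$\|A\Delta\|_X^2\le3(z+g)^2+3a^2\le9g^2+6gz\le\Big(\frac{25g}8+\frac{3z}4\Big)^2 .$$

The last two expressions differ by $(7g/8-3z/4)^2$.

Now let $s$ be any scenario in (5). Since $C_x\le X$ and $C_w\le W$,

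$$\|A\|_{C_y}\le\big(\|A(\tilde H+\Delta)\|_X^2+\|A\|_W^2\big)^{1/2}\le a+\|A\Delta\|_X .$$

The triangle inequality in (2), followed by the Cauchy–Schwarz inequality and (13), yields

$$\sqrt{\mathcal D(\hat G,s)}\le g+\|A\|_{C_y}\le\frac{33g}8+a+\frac{3z}4\le\Big(\frac{33}8+\frac{5\sqrt2}4\Big)g .$$

The square of the last constant is less than 35. ∎

### B. SDP Formulation

The integrand in (11) vanishes for $t\ge\nu_1$. The interval $[0,\nu_1)$ splits into at most $m+n$ pieces, of lengths $\tau_j$, on which $k(t)=k_j$ and $P(t)=P_j$ are constant. The sum of the $k$ largest eigenvalues of a Hermitian matrix $B$ is the minimum of $kz+\operatorname{Tr}Y$ over real $z$ and $Y\ge0$ with $Y+zI\ge B$ [11]. Hence $\hat G$ is obtained from the SDP

$$\min_{G,\,Y_0,\,Y_j,\,z_j}\ \operatorname{Tr}Y_0+\frac13\sum_j\tau_j\,(k_jz_j+\operatorname{Tr}Y_j)$$

subject to

$$\begin{bmatrix}Y_0&G-K\\(G-K)^*&C^{-1}\end{bmatrix}\ge0,\qquad \begin{bmatrix}Y_j+z_jI&GP_j\\P_jG^*&I\end{bmatrix}\ge0,\qquad Y_j\ge0 .$$

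## VI. COMPUTATIONAL LIMITS

### A. Exact Solution

The problem becomes hard as soon as the noise eigenvectors are not aligned with $H$, even when the uncertainty is given by independent intervals.

**Proposition 1:** Let $x$ be a scalar of known variance, let $H=(1,\dots,1)^*$, and let $C_w$ be diagonal with entries in given intervals. For rational data, it is NP-hard to decide whether $G_0=\tilde K$.

*Proof:* See Appendix A. ∎

### B. Optimality of the Factor $\kappa(r)$

In this subsection, a polytope is specified by rational linear inequalities, in which auxiliary variables are allowed.

**Theorem 4:** Fix $0<r\le1$ and $1\le c<\kappa(r)$. Suppose that a polynomial-time algorithm returns a matrix $G$ with $\mathcal R(G)\le c\,\mathcal R_0$ whenever $H=I$, $C_w$ is known and diagonal, and $C_x$ ranges over a symmetric polytope of diagonal covariances with width at most $r$. Then NP = RP.

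We rely on two published results. The first is due to Valiant and Vazirani [12]: if satisfiability can be decided in polynomial time for formulas promised to have at most one satisfying assignment, then NP = RP.

The second is Paradise's smooth, strong, canonical probabilistically checkable proof [13], which we state with one constraint for each random string of the verifier. There are constants $q$ and $\alpha>0$, and a polynomial-time map from a formula $\varphi$ to a list of constraints on $z\in\{0,1\}^N$, with the following properties.

1. Each constraint involves at most $q$ variables, and each variable occurs in at most a fraction $q/N$ of the constraints.
2. The set $\mathcal Z$ of assignments satisfying all the constraints is in bijection with the set of satisfying assignments of $\varphi$.
3. Every $z$ violates at least a fraction $\alpha\operatorname{dist}(z,\mathcal Z)$ of the constraints. Here $\operatorname{dist}$ is the relative Hamming distance, and $\operatorname{dist}(z,\emptyset)=1$.

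The idea of combining unique solutions with such proofs appears in [14], for clustering. Proof systems were applied to the hardness of quadratic programming in [15].

*Proof of Theorem 4:* We build many copies of (9), coupled so that only a hidden subset of them can deviate appreciably from the center. An estimator that beats the factor $\kappa(r)$ must reveal whether this subset exists.

Choose a rational $0<\lambda\le\min(r,1/\sqrt2)$ with $\kappa(\lambda)>c$, so that $\psi_1>c\psi_0$. Put $\beta=1+q/\alpha$ and $h_k=\sum_{j\le k}1/j$. Fix $k$ so large that $\epsilon=\psi_1\beta/h_k$ satisfies

$$\sqrt{\psi_1}-\sqrt{c\epsilon}>\sqrt{c(\psi_0+\epsilon)}. \tag{14}$$

Let $\varphi$ have at most one satisfying assignment, and form its list of constraints. A *literal* is a pair $o=(i,b)$ with $1\le i\le N$ and $b\in\{0,1\}$. We use a lifting in the style of Sherali and Adams [16]. Let $\mathcal P$ consist of the nonnegative arrays $(\xi_J)$, indexed by strings $J$ of at most $k$ literals, that are invariant under reordering $J$, have $\xi_\emptyset=1$, and satisfy

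$$\xi_{J(i,0)}+\xi_{J(i,1)}=\xi_J,\qquad \sum_{i\in I}\xi_{J(i,1-b_i)}\ge\xi_J\qquad(|J|<k). \tag{15}$$

The first relation is imposed for every $i$. The second is imposed for every constraint, with variable set $I$, and every assignment $(b_i)_{i\in I}$ that violates it. All entries of $\xi\in\mathcal P$ lie in $[0,1]$.

For nonempty $J$, define the weight $\omega_J=1/(h_k|J|N^{|J|})$. If $\mathcal Z=\{z^0\}$, call a string *good* when all its literals have the form $(i,z^0_i)$, and *bad* otherwise. In this case the indicator $\xi^0$ of the good strings belongs to $\mathcal P$, and the weights of the nonempty good strings sum to 1. If $\mathcal Z=\emptyset$, call every nonempty string bad.

**Lemma 3:** Every $\xi\in\mathcal P$ satisfies $\sum_{J\text{ bad}}\omega_J\xi_J^2\le\beta/h_k$.

*Proof:* See Appendix B. ∎

If $\mathcal P$ is empty, which linear programming detects, then $\varphi$ is unsatisfiable. Otherwise we take one coordinate for each nonempty $J$ and set

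$$H=I,\qquad C_w=\operatorname{diag}(4\omega_J),\qquad C_x=\operatorname{diag}\big(\omega_J(12-16\lambda\xi_J)\big),\qquad \xi\in\operatorname{conv}(\mathcal P\cup-\mathcal P).$$

This region is symmetric, contains its center $\xi=0$, and has width at most $\lambda$. It has a description of polynomial size: $\xi=\xi'-\xi''$, where $\xi'$ and $\xi''$ are nonnegative, invariant under reordering, satisfy (15), and have $\xi'_\emptyset+\xi''_\emptyset=1$. By convexity, the bound of Lemma 3 holds throughout the region.

For any $G$, put $e_J=3-4G_{JJ}$. By (2),

$$\mathcal D(G,\xi)\ge\sum_J\omega_J\,\psi(e_J,\xi_J), \tag{16}$$

with equality when $G$ is diagonal. We note that

$$\psi(e,0)=|e|^2,\qquad \psi(0,\xi)\le\psi_1\xi^2,\qquad \psi(e,1)=\big|\sqrt{\psi_1}-\sqrt{1-\lambda}\,e\big|^2 .$$

Run the assumed algorithm, and compute $T=\sum_J\omega_J|e_J|^2$ from its output $G$.

Suppose that $\varphi$ is unsatisfiable. The diagonal estimator with all $e_J=0$ shows, by Lemma 3, that $\mathcal R_0\le\epsilon$. Applying (16) at $\xi=0$ gives $T\le c\epsilon$.

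Suppose that $\varphi$ is satisfiable. Consider the diagonal estimator with $e_J=e_\lambda$ on good strings and $e_J=0$ on bad strings. By (10) and Lemma 3, it shows that $\mathcal R_0\le\psi_0+\epsilon$. Applying (16) at $\xi^0$, and the triangle inequality over the good strings, we find that the output satisfies

$$\sqrt{\psi_1}-\sqrt T\le\sqrt{\mathcal R(G)}\le\sqrt{c(\psi_0+\epsilon)} .$$

By (14), $T>c\epsilon$.

Comparing $T$ with $c\epsilon$ thus decides whether $\varphi$ is satisfiable. We may assume that $c$ is rational, so this takes polynomial time, and NP = RP by [12]. ∎

## VII. CONCLUSION

We extended minimax difference regret estimation beyond the two assumptions of [1]. Uncertain singular values can be handled exactly when the singular vectors are shared. For a known, arbitrary $H$ and symmetric polytopes of covariances, the best factor achievable in polynomial time is $(3+2\sqrt2)/4$ unless NP = RP, and a closed-form estimator achieves it. For the fully unstructured model, an SDP achieves a factor independent of all problem data.

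We do not claim that the constant 35 is sharp. Theorem 4 uses coupled constraints on the eigenvalues, so the best polynomial-time factors for independent intervals and for spectral-norm balls remain open.

## APPENDIX A
## PROOF OF PROPOSITION 1

We reduce from the NP-complete partition problem [17]: given positive integers $c_1,\dots,c_n$, decide whether $\sum_ic_i\xi_i=0$ for some $\xi\in\{\pm1\}^n$.

Put $S=\sum_ic_i$ and $C_x=1/S$, and let $1/(2c_i)\le\theta_i\le2/c_i$. By convexity, only the vertices of this box matter. They are given by

$$\theta_i=\frac{5-3\xi_i}{4c_i},\qquad \frac1{\theta_i}=\frac{c_i(5+3\xi_i)}4,\qquad \xi\in\{\pm1\}^n .$$

The center is $\tilde\theta_i=5/(4c_i)$. There $\tilde K_i=4c_i/(9S)$, and the MMSE is $5/(9S)$.

Let $\zeta=\sum_ic_i\xi_i/(3S)$, so that $|\zeta|\le1/3$. At the vertex $\xi$, the MMSE is $(S+\sum_i1/\theta_i)^{-1}=4/(9S(1+\zeta))$, and

$$\sum_i\tilde K_i^2(\theta_i-\tilde\theta_i)=-\frac{4\zeta}{9S}. \tag{17}$$

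Hence

$$\mathcal D(\tilde K,\xi)=\frac1{9S}\Big(5-4\zeta-\frac4{1+\zeta}\Big)=\frac1{9S}\Big(1-\frac{4\zeta^2}{1+\zeta}\Big).$$

If a partition $\xi$ exists, then $\xi$ and $-\xi$ both maximize this regret. Their average is the center, so $\tilde K$ minimizes the average of the two regrets. Thus $G_0=\tilde K$.

If no partition exists, then the values of $\zeta$ are nonzero and symmetric about zero. The regret is larger at $|\zeta|$ than at $-|\zeta|$, so every maximizing vertex has $\zeta>0$. The derivative of $\mathcal D((1+t)\tilde K,\xi)$ at $t=0$ is twice (17), which is negative at all these vertices. A small $t>0$ therefore lowers the worst case regret, and $G_0\ne\tilde K$. ∎

## APPENDIX B
## PROOF OF LEMMA 3

Fix $J$ with $|J|<k$ and $\xi_J>0$, and put $\pi(o)=\xi_{Jo}/\xi_J$. Let $m_i=\min_b\pi(i,b)$, and define

$$\eta_J=1-\frac1N\sum_o\pi(o)^2=\frac1N\sum_i2\pi(i,0)\pi(i,1)\ge\frac1N\sum_im_i .$$

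Choose $z_i$ to maximize $\pi(i,\cdot)$, so that $\pi(i,1-z_i)=m_i$. By (15), each constraint that $z$ violates has $\sum_{i\in I}m_i\ge1$. By property 1, the violated fraction is at most $q\eta_J$. By property 3, $\operatorname{dist}(z,\mathcal Z)\le q\eta_J/\alpha$. It follows that

$$\frac1N\sum_{o\text{ bad}}\pi(o)^2\le\operatorname{dist}(z,\mathcal Z)+\eta_J\le\beta\eta_J. \tag{18}$$

Indeed, if $\mathcal Z=\{z^0\}$, then index $i$ contributes at most $m_i$ to the sum when $z_i=z_i^0$, and at most 1 otherwise. If $\mathcal Z=\emptyset$, then the left side is at most $1=\operatorname{dist}(z,\mathcal Z)$.

Let $A_j=N^{-j}\sum_{|J|=j}\xi_J^2$, so that $A_0=1$. Extensions of a string with $\xi_J=0$ also have value zero, so such strings can be omitted. For $1\le j\le k$,

$$A_{j-1}-A_j=N^{-(j-1)}\sum_{|J|=j-1}\xi_J^2\,\eta_J .$$

By (18), the strings of length $j$ that end in a bad literal contribute at most $\beta(A_{j-1}-A_j)$ to $A_j$. By invariance under reordering, the same bound holds for each of the $j$ positions. Therefore

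$$N^{-j}\sum_{J\text{ bad},\,|J|=j}\xi_J^2\le j\beta\,(A_{j-1}-A_j).$$

Dividing by $jh_k$ and summing over $1\le j\le k$ gives $\sum_{J\text{ bad}}\omega_J\xi_J^2\le\beta(A_0-A_k)/h_k\le\beta/h_k$. ∎

## REFERENCES

[1] Y. C. Eldar, "Robust competitive estimation with signal and noise covariance uncertainties," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[2] Y. C. Eldar and N. Merhav, "A competitive minimax approach to robust estimation of random parameters," *IEEE Trans. Signal Process.*, vol. 52, pp. 1931–1946, 2004.

[3] R. Mittelman and E. L. Miller, "Robust estimation of a random parameter in a Gaussian linear model with joint eigenvalue and elementwise covariance uncertainties," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[4] S. S. Kozat and A. T. Erdogan, "Competitive linear estimation under model uncertainties," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[5] M. A. Donmez, H. A. Inan, and S. S. Kozat, "Robust estimation in Rayleigh fading channels under bounded channel uncertainties," arXiv:1209.6405, 2012.

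[6] S. Nietert and D. Kuhn, "Regret-optimal Wasserstein-robust linear regression," arXiv:2610.42109, 2026.

[7] A. Kasperski and P. Zieliński, "An approximation algorithm for interval data minmax regret combinatorial optimization problems," *Inf. Process. Lett.*, vol. 97, 2006.

[8] E. Conde, "On a constant factor approximation for minmax regret problems using a symmetry point scenario," *Eur. J. Oper. Res.*, vol. 219, 2012.

[9] H. Gilbert and O. Spanjaard, "A double oracle approach for minmax regret optimization problems with interval data," arXiv:1602.01764, 2016.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge Univ. Press, 2013.

[11] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. SIAM, 2001.

[12] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, vol. 47, pp. 85–93, 1986.

[13] O. Paradise, "Smooth and strong PCPs," in *Proc. ITCS*, LIPIcs vol. 151, pp. 2:1–2:41, 2020.

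[14] Z. Friggstad, K. Khodamoradi, and M. R. Salavatipour, "Exact algorithms and lower bounds for stable instances of Euclidean k-means," in *Proc. SODA*, 2019.

[15] M. Bellare and P. Rogaway, "The complexity of approximating a nonlinear program," *Math. Program.*, vol. 69, 1995.

[16] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, vol. 3, 1990.

[17] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.
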